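\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Worst-Case Delay through Service Curve Elements with Known Transmission Rate and Token-Bucket Interleaved Regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A FIFO element with a rate-latency service curve and a known, higher line rate has a delay bound that decreases with the packet length. When the element is followed by a token-bucket interleaved regulator, existing analyses charge every packet the bound of the shortest one, at every hop. We ask how much of the length-dependent bound survives reshaping. For one hop, we find the exact worst case: the bound survives for every packet that is no longer than the smallest burst in the regulator. For a path in any network that reshapes at every hop, we prove a bound that leaves out one whole burst per hop and adds one burst term for the entire path. For two or more flows that have the same maximum packet length $L$ and share a path with one-hop cross traffic, we give another bound, computed by a linear-time recursion. If the residual rates are equal and the two smallest bursts are multiples of $L$, it is the exact worst case for all these flows, except possibly a unique least bursty one. In particular, let $N\geq2$ flows with equal bursts $\sigma$, a multiple of $L$, be alone on $H$ elements of rate $R$. The regulators then increase the worst-case delay by exactly $(H-1)((N-2)\sigma+L)/R$.
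\end{abstract}

\section{Introduction}\label{sec:intro}
Time-sensitive networks need proven upper bounds on the delay of every packet, and network calculus \cite{book} is the usual means of obtaining them. Take a FIFO element with a rate-latency service curve of rate $R$ and latency $T$. Feed it with token-bucket flows whose bursts sum to $B$ and whose rates sum to at most $R$. The classical delay bound is $T+B/R$. Mohammadpour, Stai and Le Boudec \cite{source} showed that if packets are sent without pre-emption at a line rate $c\geq R$, the worst-case delay of a packet of length $l$ is
\begin{equation}\label{eq:known}
\Delta_l=T+\frac{B-l}{R}+\frac{l}{c}.
\end{equation}
They later treated more general service curves and traffic constraints \cite{msl2}.

To use Eq.~\eqref{eq:known} at every hop, one must restore the token-bucket constraints between hops. Asynchronous Traffic Shaping does this with an interleaved regulator \cite{specht,regulators}, a single FIFO queue whose head packet waits until it conforms to the constraint of its own flow. Placed after a FIFO system, such a regulator does not increase the worst-case delay taken over all its packets \cite{regulators}. This ``shaping-for-free'' property concerns the aggregate, and it does not preserve the distinction between packet sizes \cite{thomas}. Accordingly, the known end-to-end bound for token-bucket flows is a sum of per-hop terms $\Delta_M$, where $M$ is the \emph{smallest} packet length in the regulator \cite{specht,itc}; see \cite{tutorial} for a recent account of per-hop models. Most of the gain of Eq.~\eqref{eq:known} is then lost.

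Bounds that use maximum packet lengths are known for flows under length-rate quotient or packet-level constraints \cite{itc,msl2}; see also \cite{jiang}. They do not extend to token buckets, where a short packet at the end of a burst does suffer $\Delta_M$. The sum of per-hop bounds is attained in an example of \cite{itc}, with length-rate quotient flows and a new interfering flow at each hop. For FIFO tandems without regulators, the exact worst case can be computed with exponentially many linear programs \cite{bs}. Such service-curve methods do not carry over, since the service curves of the interleaved regulator are too weak even to explain shaping-for-free \cite{thomas}.

In this paper, we determine what reshaping does to the per-packet bound, and how the effect accumulates along a path. A regulator can pass the delay of one packet on to later packets. Our main observation is that it never passes on the part of this delay that is due to the packet's own burst. This leads to three results.
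\begin{itemize}
\item Through one element and its regulator, the exact worst-case delay is $\max\{\Delta_l,\Theta\}$, where $\Theta$ is the largest delay of a packet that \emph{starts} a burst (Theorems~\ref{thm:hop} and~\ref{thm:hoptight}).
\item On any path, the delay is at most the sum of the constants $\Theta$ plus a single burst term (Theorem~\ref{thm:path}). Conversely, in any tandem in which two flows follow the whole path, all bursts but those two can be paid at every hop (Theorem~\ref{thm:lower}).
\item For flows with a common maximum packet length $L$ that share a path with one-hop cross traffic, a recursion gives a bound (Theorem~\ref{thm:shared}). It is exact when the residual rates are equal, the two smallest bursts are multiples of $L$, and the flow of interest is not the unique least bursty one (Theorem~\ref{thm:exact}).
\end{itemize}
It follows that on a shared path the regulators can add a true worst-case delay that is linear in the number of hops. This occurs even on plain constant-rate links without cross traffic (Corollary~\ref{cor:price}).

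\section{System Model}\label{sec:sys}
We study a path of $H$ hops. Hop $i$ consists of an element followed by a regulator. The element serves a finite set $F_i$ of flows. The flows of a nonempty subset $G_i$ go on to the regulator and then, if $i<H$, to element $i+1$; the others leave the path. The flows of $F_i\setminus G_{i-1}$, with $G_0=\emptyset$, \emph{join} at hop $i$. A flow that leaves and comes back counts as a new flow. A \emph{through flow} belongs to every $G_i$. Constant propagation and processing delays are omitted.

Flow $f$ has rate $r_f>0$, burst $b_f$ and packet lengths in $(0,L_f]$, with $L_f\leq b_f$. Whenever we consider a set of flows, we number their packets in queue order. Packet $n$ has length $l_n$. We write $l[m,n)$ for $\sum_{k=m}^{n-1}l_k$ and $l[m,n]$ for $\sum_{k=m}^{n}l_k$, and a subscript $f$ restricts the sum to packets of flow $f$. A nondecreasing sequence of packet times $a$ \emph{conforms} if, for every flow $f$ and all $m\leq n$,
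\begin{equation}\label{eq:conform}
l_f[m,n]\leq b_f+r_f(a_n-a_m).
\end{equation}
Every flow conforms where it joins. This holds in any topology if sources conform and flows are reshaped at every hop.

Element $i$ is FIFO, has packetized input, offers the service curve $R_i[t-T_i]^+$, and sends each packet at rate $c_i\geq R_i$ without pre-emption. We put $B_i=\sum_{f\in F_i}b_f$ and assume $\sum_{f\in F_i}r_f\leq R_i$. Packet $n$ enters the element at time $A^i_n$, leaves it at $D^i_n$, and leaves the regulator at $E^i_n=A^{i+1}_n$. We drop the index $i$ when one hop is considered. By \cite[Lemma 1]{source}, if packet $n$ starts transmission at time $Q_n$, then $R[Q_n-A_m-T]^+\leq l[m,n)$ for some $m\leq n$. Hence, with all packets of the element numbered,
\begin{equation}\label{eq:element}
D_n\leq T+\frac{l_n}{c}+\max_{m\leq n}\Big\{A_m+\frac{l[m,n)}{R}\Big\}.
\end{equation}

The regulator is the minimal interleaved regulator of \cite{regulators}, configured with the parameters $(r_f,b_f)$. With its packets numbered and $E_0=-\infty$, it releases packet $n$, of flow $g$, at time
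\begin{equation}\label{eq:regulator}
E_n=\max\Big\{D_n,\ E_{n-1},\ \max_{m<n,\ m\text{ of flow }g}\Big(E_m+\frac{l_g[m,n]-b_g}{r_g}\Big)\Big\}.
\end{equation}
Its output conforms, so the input of every element conforms. The end-to-end delay of a packet of a through flow is $E^H_n-A^1_n$.

A worst-case delay is a supremum over all traces of this model. In particular, joining flows may send any conforming traffic, and simultaneous arrivals may be queued in any order that respects the order of the preceding regulator. Our upper bounds remain valid under further restrictions, such as a minimum packet length, and when the last regulator is absent.

\section{Improved Delay Bounds}\label{sec:bounds}
We first treat one hop, then an arbitrary path, and then a shared path. The proofs use three lemmas, which are given after the theorems, and the following notation.

Given a conforming sequence $a$, we attach two times to a packet $n$ of flow $g$:
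\begin{equation}\label{eq:uv}
v_n=\max_{m\leq n,\ m\text{ of flow }g}\Big\{a_m+\frac{l_g[m,n)}{r_g}\Big\},\qquad u_n=v_n-\frac{b_g-l_n}{r_g}.
\end{equation}
The time $v_n$ is the virtual start time of Virtual Clock scheduling \cite{zhang}. Both times depend only on the packets of flow $g$. By Eqs.~\eqref{eq:conform} and~\eqref{eq:uv},
\begin{equation}\label{eq:uvprop}
u_n\leq a_n\leq v_n,\qquad v_m+\frac{l_g[m,n)}{r_g}\leq v_n\quad\text{for packets $m\leq n$ of flow $g$.}
\end{equation}
For a rate $R'>0$ and a sequence $x$, let $(\Gamma_{R'}x)_n=\max_{m\leq n}\{x_m+l[m,n)/R'\}$. The operator $\Gamma=\Gamma_{R'}$ is monotone and commutes with maxima and with the addition of a constant. It satisfies $x\leq\Gamma x$ and $\Gamma\Gamma x=\Gamma x$.

\begin{theorem}[One hop]\label{thm:hop}
A packet of length $l$ of a flow in $G_i$ spends at most $\max\{\Delta_{i,l},\Theta_i\}$ in hop $i$, where
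\begin{equation}\label{eq:theta}
\Delta_{i,l}=T_i+\frac{B_i-l}{R_i}+\frac{l}{c_i},\qquad
\Theta_i=T_i+\max_{g\in G_i}\Big\{\frac{B_i-b_g}{R_i}+\frac{L_g}{c_i}\Big\}.
\end{equation}
If $l\leq\min_{g\in G_i}b_g$, this bound equals $\Delta_{i,l}$.
\end{theorem}
\begin{proof}
Define $u$ and $v$ from $a=A$. Insert Lemma~\ref{lem:traffic}(a), with $R'=R$, in Eq.~\eqref{eq:element}. This gives $D_n\leq A_n+\Delta_{l_n}$ and, for the packets of the flows in $G$, $D_n\leq v_n+\Theta$. Lemma~\ref{lem:regulator} with $\theta=\Theta$ then gives
\begin{equation}\label{eq:hop}
E_n\leq\max\{D_n,\ A_n+\Theta\},
\end{equation}
which proves the bound. If $l\leq b_g$, then $b_g/R-L_g/c\geq b_g(1/R-1/c)\geq l(1/R-1/c)$. When this holds for all $g\in G$, we have $\Theta\leq\Delta_l$.
\end{proof}

A short packet can lose $\Delta_{i,l}$ at any one hop. The next theorem shows that, on a long path, the cost per hop is nevertheless at most $\Theta_i$.

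\begin{theorem}[Arbitrary path]\label{thm:path}
Let $f$ be a through flow and let $R^f_i=R_i-\sum_{g\in F_i\setminus\{f\}}r_g$. Put $\kappa_0=0$ and $\kappa_i=\kappa_{i-1}+[1-R^f_i\kappa_{i-1}]^+/R_i$. The end-to-end delay of a packet of $f$ of length $l$ is at most
\begin{equation}\label{eq:path}
\sum_{i=1}^H\Theta_i+\kappa_H(b_f-l)\ \leq\ \sum_{i=1}^H\Theta_i+\frac{b_f-l}{\min_iR^f_i}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho_i=1-R^f_i/R_i$ and $\gamma_i=\max\{\kappa_{i-1},1/R^f_i\}$. Then $\kappa_i=\rho_i\kappa_{i-1}+(1-\rho_i)\gamma_i$. By induction, $\kappa_i\leq\gamma_i\leq1/\min_kR^f_k\leq1/r_f$.

Number only the packets of $f$, define $v$ from $a=A^1$, and put $x_n=r_f(v_n-a_n)$. By Eq.~\eqref{eq:uvprop}, $0\leq x_n\leq b_f-l_n$ and
\begin{equation}\label{eq:x}
x_m+l[m,n)\leq x_n+r_f(a_n-a_m)\quad\text{for }m\leq n.
\end{equation}
Apply Lemma~\ref{lem:cross} at hop $i$ with $S=\{f\}$ and $R'=R^f_i$. Since $T_i+(B_i-b_f)/R_i+L_f/c_i\leq\Theta_i$, the time $D^i_n$ is at most the right-hand side of the next inequality. So is $A^i_n+\Theta_i$. Thus, by Eq.~\eqref{eq:hop},
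\begin{equation}\label{eq:step}
A^{i+1}_n\leq\Theta_i+\rho_iA^i_n+(1-\rho_i)\big(\Gamma_{R^f_i}A^i\big)_n.
\end{equation}
We claim that $A^{i+1}_n\leq a_n+\sum_{k\leq i}\Theta_k+\kappa_ix_n$ for all $n$. This is true for $i=0$. By Eq.~\eqref{eq:x} and $\gamma_ir_f\leq1$, for $m\leq n$,
\[
a_m+\kappa_{i-1}x_m+\frac{l[m,n)}{R^f_i}\leq a_m+\gamma_i\big(x_m+l[m,n)\big)\leq a_n+\gamma_ix_n.
\]
Inserting the claim for $i-1$ in Eq.~\eqref{eq:step} therefore gives the claim for $i$. The case $i=H$ is the theorem.
\end{proof}

We call the path \emph{shared} if all regulators carry the same flows $1,\dots,N$, with $N\geq2$, and these flows have the same maximum packet length $L$. We order them so that $b_1\leq b_2\leq\dots\leq b_N$, and we denote their total burst and rate by $b$ and $r$. Every other flow crosses a single element. Let $b^\times_i$ and $r^\times_i$ be the total burst and rate of this cross traffic at element $i$, and call $R_i-r^\times_i$ the \emph{residual rate}. Define
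\begin{gather*}
R'=\min_i(R_i-r^\times_i),\qquad\rho_i=1-\frac{R'}{R_i},\qquad C_i=\sum_{k\leq i}\Big(T_k+\frac{b^\times_k}{R_k}+\frac{L}{c_k}\Big),\\
\mu=\min\Big\{b_2,\ b_1+(R'-r)\frac{b_1}{r_1}\Big\},\qquad K=b-b_1-\mu+L.
\end{gather*}
We have $R'\geq r$, $b_1\leq\mu\leq b_2$ and $K\geq L$. Moreover, $\mu=b_2$ as soon as the spare rate $R'-r$ is at least $r_1(b_2/b_1-1)$, and in particular when $b_1=b_2$.

\begin{theorem}[Shared path]\label{thm:shared}
On a shared path, the end-to-end delay of a packet of length $l$ is at most $C_H+Z_H$, where $W_0=Z_0=0$ and
\begin{align}
W_i&=\rho_iW_{i-1}+\frac{\max\{b-b_1,\ R'W_{i-1}+K\}}{R_i},\label{eq:W}\\
Z_i&=\max\Big\{W_i,\ \ \rho_iZ_{i-1}+\frac{\max\{b-l,\ R'W_{i-1}+b-b_1-l+L\}}{R_i}-\frac{L-l}{c_i}\Big\}.\label{eq:Z}
\end{align}
\end{theorem}
\begin{proof}
Number the packets of flows $1,\dots,N$; their order is the same at all hops. Define $u$ and $v$ from $a=A^1$, and put
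\[
\Gamma=\Gamma_{R'},\qquad t^i_n=A^{i+1}_n-C_i,\qquad Y^i=\max\{\Gamma a,\ W_i+\Gamma u\}.
\]
By Eq.~\eqref{eq:W}, $W_i\geq W_{i-1}+K/R_i$. Hence $W_i$ increases with $i$ and $Y^{i-1}\leq Y^i$. Lemma~\ref{lem:traffic} gives
\begin{align}
Y^{i-1}_n&\leq v_n+\max\{b-b_1,\ R'W_{i-1}+K\}/R',\label{eq:Yv}\\
Y^{i-1}_n&\leq a_n+\max\{b-l_n,\ R'W_{i-1}+b-b_1-l_n+L\}/R'.\label{eq:Ya}
\end{align}
We prove by induction on $i$ that, for all $n$,
\[
\text{(i) } t^i_n\leq v_n+W_i,\qquad\text{(ii) } t^i_n\leq Y^i_n,\qquad\text{(iii) } t^i_n\leq a_n+Z_i\ \text{ if } l_n=l.
\]
For $i=0$ these hold because $t^0=a$. Assume them for $i-1$. By (ii), $\Gamma t^{i-1}\leq\Gamma Y^{i-1}=Y^{i-1}$. Put $d_n=D^i_n-C_i$. Lemma~\ref{lem:cross} with $S=\{1,\dots,N\}$ gives
\begin{equation}\label{eq:d}
d_n\leq\rho_it^{i-1}_n+(1-\rho_i)Y^{i-1}_n-\frac{L-l_n}{c_i}.
\end{equation}
Note that $(1-\rho_i)/R'=1/R_i$. Using (i) and Eq.~\eqref{eq:Yv} in Eq.~\eqref{eq:d}, we obtain $d_n\leq v_n+W_i$ for all $n$. Lemma~\ref{lem:regulator} therefore applies with $\theta=C_i+W_i$, and
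\[
t^i_n\leq\max\Big\{d_n,\ W_i+\max_{m\leq n}u_m\Big\}.
\]
The second term obeys all three bounds, because $\max_{m\leq n}u_m$ is at most $a_n\leq v_n$ and at most $(\Gamma u)_n$, and because $W_i\leq Z_i$. We have just seen that $d_n$ obeys (i). It obeys (ii) since Eq.~\eqref{eq:d} gives $d_n\leq Y^{i-1}_n\leq Y^i_n$. It obeys (iii) by Eqs.~\eqref{eq:d} and~\eqref{eq:Ya} and (iii) for $i-1$. The theorem is (iii) for $i=H$.
\end{proof}

The first lemma refines shaping-for-free \cite{regulators} in the case of token buckets. That property assumes $D_n\leq a_n+\theta$, whereas the weaker assumption $D_n\leq v_n+\theta$ suffices here.

\begin{lemma}\label{lem:regulator}
Number the packets of a regulator, let $a$ be any conforming sequence of times for them, and define $u,v$ from $a$. If $D_n\leq v_n+\theta$ for all $n$, then for all $n$,
\[
E_n\leq\max\Big\{D_n,\ \theta+\max_{m\leq n}u_m\Big\}\leq\max\{D_n,\ a_n+\theta\}.
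\]
\end{lemma}
\begin{proof}
The second inequality follows from $u_m\leq a_m\leq a_n$. We prove the first by induction on $n$, bounding each term of Eq.~\eqref{eq:regulator}. The term $E_{n-1}$ obeys the bound because $D_{n-1}\leq D_n$. Now let $m<n$ be a packet of the same flow $g$ as $n$. The induction hypothesis gives $E_m\leq\max\{D_m,a_m+\theta\}\leq v_m+\theta$. By Eq.~\eqref{eq:uvprop},
\[
E_m+\frac{l_g[m,n]-b_g}{r_g}\leq\theta+v_m+\frac{l_g[m,n)}{r_g}-\frac{b_g-l_n}{r_g}\leq\theta+u_n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:traffic}
Let $a$ be a conforming sequence for a set of flows with total burst $b$ and total rate $r\leq R'$. Let $m\leq n$, and let $g$ be the flow of packet $n$.

(a) We have $a_m+l[m,n)/R'\leq\min\{a_n+(b-l_n)/R',\ v_n+(b-b_g)/R'\}$.

(b) For the flows $1,\dots,N$ of a shared path, with $R'$ and $K$ as defined for that path,
\[
u_m+l[m,n)/R'\leq\min\{a_n+(b-b_1-l_n+L)/R',\ v_n+K/R'\}.
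\]
\end{lemma}
\begin{proof}
Let $h$ be the flow of packet $m$. In addition to Eq.~\eqref{eq:conform}, we have
\begin{align}
l_g[m,n)&\leq r_g(v_n-a_m),\label{eq:g}\\
l_h[m,n]&\leq l_m+r_h(a_n-u_m).\label{eq:h}
\end{align}
For Eq.~\eqref{eq:g}, use in Eq.~\eqref{eq:uv} the first packet of $g$ with index at least $m$. For Eq.~\eqref{eq:h}, let $k$ be the last packet of $h$ with index at most $n$. Then Eq.~\eqref{eq:uvprop} gives $a_n\geq u_k\geq u_m+(l_h[m,k]-l_m)/r_h$.

(a) Summing Eq.~\eqref{eq:conform} over all flows gives $l[m,n)\leq b-l_n+r(a_n-a_m)$. Using Eq.~\eqref{eq:g} for flow $g$ instead gives $l[m,n)\leq b-b_g+r(v_n-a_m)$. In both, $r$ multiplies a nonnegative number and can be replaced by $R'$.

(b) Using Eq.~\eqref{eq:h} for $h$ and Eq.~\eqref{eq:conform} for the other flows gives $l[m,n)\leq b-b_h-l_n+L+r(a_n-u_m)$, which yields the first bound. For the second, put $\delta=v_n-u_m\geq0$. We must show that $l[m,n)\leq K+R'\delta$. This is clear if $m=n$, so let $m<n$.

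If $g\neq h$, then Eqs.~\eqref{eq:conform}, \eqref{eq:g} and~\eqref{eq:h} give $l[m,n)\leq b-b_g-b_h+L+r\delta$, and $b_g+b_h\geq b_1+\mu$.

If $g=h$, then Eq.~\eqref{eq:uvprop} gives $l_m\leq l_g[m,n)\leq r_g(v_n-v_m)=r_g\delta-b_g+l_m$. Hence $\delta\geq b_g/r_g$. Adding the other flows, we obtain
\[
l[m,n)\leq b-2b_g+L+r\delta\leq b+L-\Big(2b_g+(R'-r)\frac{b_g}{r_g}\Big)+R'\delta.
\]
The term in large parentheses is at least $b_1+\mu$. For $g=1$ this is the definition of $\mu$, and for $g\geq2$ it follows from $b_g\geq b_2$.
\end{proof}

The last lemma is a per-packet form of the usual residual-service argument for FIFO multiplexing \cite[Chapter 6]{book}.

\begin{lemma}\label{lem:cross}
Let $S$ be a subset of the flows of an element, and let the remaining flows have total burst $b^\times$ and total rate $r^\times$. Let $0<R'\leq R-r^\times$ and $\rho=1-R'/R$. With only the packets of $S$ numbered,
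\[
D_n\leq T+\frac{b^\times}{R}+\frac{l_n}{c}+\rho A_n+(1-\rho)(\Gamma_{R'}A)_n.
\]
\end{lemma}
\begin{proof}
Consider a packet, of any flow, that attains the maximum in Eq.~\eqref{eq:element}, and let $s$ be its arrival time. Let $m$ be the first packet of $S$ that is not ahead of it, so that $m\leq n$ and $s\leq A_m$. Since $r^\times\leq\rho R$, the number of bits counted in Eq.~\eqref{eq:element} is at most $l[m,n)+b^\times+\rho R(A_n-s)$. Thus
\[
D_n\leq T+\frac{b^\times}{R}+\frac{l_n}{c}+\rho A_n+(1-\rho)\Big(s+\frac{l[m,n)}{R'}\Big).\qedhere
\]
\end{proof}

\begin{remark}
Let $M_i$ be the smallest packet length in $G_i$. The bound of Theorem~\ref{thm:hop} never exceeds the known per-hop bound $\Delta_{i,M_i}$. Compared with $\sum_i\Delta_{i,M_i}$, Theorem~\ref{thm:path} saves $\min_{g\in G_i}\{(b_g-M_i)/R_i-(L_g-M_i)/c_i\}\geq0$ at each hop and pays $\kappa_H(b_f-l)$ once. When the savings are small, the sum of the bounds of Theorem~\ref{thm:hop} can be lower than Eq.~\eqref{eq:path}, and one should take the minimum.
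\end{remark}

\textbf{Case Studies:} In the two examples below, every element has $c=1$~Gbps, $R=150$~Mbps and $T=20~\mu$s, and packet lengths range from $64$~B to $L=1500$~B.

In the first example, the topology is arbitrary and every burst equals $L$, so that $\Theta_i=\Delta_{i,L}$. The known bound gains $2.9~\mu$s per hop over the classical bound $T+B_i/R$. Theorem~\ref{thm:path} gains $68~\mu$s per hop for packets of every length, at the one-time cost $\kappa_H(L-l)$.

In the second example, $N$ flows with rate $10$~Mbps and burst $3L$ share a path of $7$ hops without cross traffic. The table gives the end-to-end delay, in $\mu$s, of a packet of $64$~B. The last two columns are exact worst cases, by Corollary~\ref{cor:price} and the remark after it.
\begin{center}
\begin{tabular}{c|ccc|c}
$N$ & Known bound \cite{itc} & Theorem~\ref{thm:path} & Theorem~\ref{thm:shared} & Without regulators\\\hline
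2 & 3480 & 2157 & 1169 & 689\\
4 & 6840 & 5560 & 4529 & 1169\\
8 & 13560 & 12425 & 11249 & 2129
\end{tabular}
\end{center}
Theorem~\ref{thm:shared} lowers the known bound by $66\%$, $34\%$ and $17\%$. The remaining distance to the last column is caused by the regulators themselves.

\section{Tightness of the Improved Delay Bounds}\label{sec:tight}
All traces in this section use \emph{lazy} elements, for which Eq.~\eqref{eq:element} is an equality. This is the construction of \cite{source}: a packet starts when it would start in a fluid server of rate $R$ followed by a delay $T$, and is then sent at rate $c$. Since $c\geq R$, transmissions do not overlap and the service curve is respected. For $T=0$ and $R=c$, a lazy element is an ordinary work-conserving link. The traces also use head-of-line blocking to carry delay from one flow to another, a device that appears in \cite{itc,thomas}. Here we iterate it so as to gain one hop at a time.

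We describe each flow $f$, where it joins, by a token bucket of size $b_f$ and rate $r_f$ that is full at time $0$. A \emph{burst} is a group of packets of total length $b_f$, sent at one instant from a full bucket. We are free to choose the length of either its first or its last packet in $(0,L_f]$. A flow \emph{wastes no token} if its bucket is full only at isolated instants during the trace.

Suppose that the bucket is full at time $s$, and let $s'>s$. The flow can send $j$ packets of length $r_f(s'-s)/j\leq L_f$, evenly spaced in $[s,s')$ and starting at $s$. It then wastes no token and has a full bucket at $s'$. We call this \emph{padding}. With padding, a flow can send bursts at any instants that are at least $b_f/r_f$ apart and waste no token.

For a packet $n$ of a through flow, we put $a_n=A^1_n$ and call $A^{i+1}_n-a_n$ its \emph{lag} after hop $i$.

\begin{lemma}\label{lem:memory}
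Let a through flow $g$ waste no token, and let the first packet of one of its bursts have lag at least $w$ after hop $i$. Then the last packet of every later burst of $g$ has lag at least $w$ after hop $i$. So does every packet of a through flow that is sent at the same instant as this last packet and is queued behind it.
\end{lemma}
\begin{proof}
Let $p$ and $q$ be the first and the last packet in question. The bucket is full before $p$ and empty after $q$, and no token is lost in between. Hence $l_g[p,q]=b_g+r_g(a_q-a_p)$. By Eq.~\eqref{eq:regulator}, $E^i_q\geq E^i_p+a_q-a_p\geq a_q+w$. The second statement holds because the path is FIFO.
\end{proof}

\begin{theorem}\label{thm:hoptight}
The bound of Theorem~\ref{thm:hop} is tight. Specifically, for $H=1$, every $f\in G_1$ and every $l\in(0,L_f]$, there is a trace in which a packet of $f$ of length $l$ has delay $\max\{\Delta_{1,l},\Theta_1\}$.
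\end{theorem}
\begin{proof}
If all flows send a burst at time $0$ and the packet of interest is queued last, it leaves the element at time $\Delta_{1,l}$.

To reach $\Theta_1$, let $g$ attain the maximum in Eq.~\eqref{eq:theta}. All flows send a burst at time $0$. The burst of $g$ is queued last and starts with a packet of length $L_g$, which leaves the element at time $\Theta_1$. Flow $g$ wastes no token and sends a second burst once all buckets are full. If $f=g$, the packet of interest ends this burst. Otherwise it is sent right behind the burst. By Lemma~\ref{lem:memory}, its delay is at least $\Theta_1$.
\end{proof}

Theorem~\ref{thm:path} leaves out one burst per hop. When two flows follow the whole path, no valid bound can leave out more than their two bursts, wherever the other flows join and leave.

\begin{theorem}\label{thm:lower}
Let $g\neq h$ be through flows, and put
\[
S_i=\sum_{k\leq i}\Big(T_k+\frac{B_k-b_g-b_h+L_h}{R_k}+\frac{L_g}{c_k}\Big).
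\]
For every through flow $f$, possibly $g$ or $h$, and every $l\in(0,L_f]$, there is a trace in which a packet of $f$ of length $l$ has end-to-end delay at least $S_H$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} We build a trace of $2H+1$ rounds. Round $j$ takes place at time $jP$, where
\begin{equation}\label{eq:P}
P>\sum_{i=1}^H\Big(T_i+\frac{B_i}{R_i}\Big)+2\max_{\text{flows }k}\frac{b_k}{r_k}.
\end{equation}
Flows $g$ and $h$ pad between rounds and waste no token. For $i=1,\dots,H$, the rounds are as follows.

(a) In round $2i-1$, flow $h$ sends a burst whose last packet $q$ has length $L_h$. Behind it, $g$ sends a burst whose first packet $p$ has length $L_g$. Every other flow of $F_i$ sends a burst at the instant when $q$ enters the element where that flow joins. This burst is queued behind $q$ and ahead of $p$.

(b) In round $2i$, flow $g$ sends a burst, and $h$ sends a burst behind it.

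(c) In round $2H+1$, a flow in $\{g,h\}\setminus\{f\}$ sends a burst, and the packet of interest is sent behind it.

\textbf{Step 2.} We check the trace. The traffic that joins at element $i$ is determined by the earlier hops. If the inputs of these hops conform, Theorem~\ref{thm:hop} bounds their total delay by the sum in Eq.~\eqref{eq:P}. The buckets of the joining flows then refill between rounds. By induction on $i$, all inputs conform.

We claim that packet $p$ of round $2i-1$ has lag at least $S_i$ after hop $i$. First, packet $q$ of this round satisfies $A^i_q\geq a_q+S_{i-1}$. This is clear for $i=1$. For $i>1$, apply the claim for $i-1$ and Lemma~\ref{lem:memory} to flow $g$: the first packet of the burst of $h$ in round $2i-2$ has lag at least $S_{i-1}$ after hop $i-1$. Lemma~\ref{lem:memory}, now applied to $h$, passes this lag to $q$.

At element $i$, the packets from $q$ up to $p$, excluding $p$, carry $L_h+B_i-b_g-b_h$ bits. The element is lazy, so $D^i_p\geq A^i_q+S_i-S_{i-1}\geq a_p+S_i$. This proves the claim.

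After round $2H$, each of $g$ and $h$ has thus started a burst with a packet whose lag after hop $H$ is at least $S_H$. Lemma~\ref{lem:memory} passes this lag to the packet of interest.
\end{proof}

\begin{theorem}\label{thm:exact}
Consider a shared path on which all residual rates equal $R'$, and assume that $b_1$ and $b_2$ are multiples of $L$. Then the bound of Theorem~\ref{thm:shared} is tight for the flows $2,\dots,N$, and also for flow $1$ if $b_1=b_2$. Specifically, for each such flow $f$ and every $l\in(0,L]$, there is a trace in which a packet of $f$ of length $l$ has end-to-end delay $C_H+Z_H$.
\end{theorem}
\begin{proof}
If $b_1=b_2$, exchanging the labels $1$ and $2$ does not change the bound. We may therefore assume $f\neq1$.

\textbf{Step 1.} We again use $2H+1$ rounds at times $jP$, with $P$ as in Eq.~\eqref{eq:P}. We write $s$ for the time of the round under discussion and put $\tau=b_1/r_1$. All through flows pad and waste no token. The bursts of flows $1$ and $2$ consist of packets of length $L$, except for the final burst of $f$. For $i=1,\dots,H$, the rounds are as follows.

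(a) In round $2i-1$, flow $1$ sends a burst at time $s-\tau$, with last packet $q_1$. Behind it, flows $2,\dots,N$ pad during $[s-\tau,s)$, with full buckets at both ends, so they send $(r-r_1)\tau$ bits. At time $s$, flows $2,\dots,N$ and then flow $1$ send bursts, in this order. Let $e$ and $q_2$ be the first and last packets of the burst of flow $2$. Let $p$ be the first packet of the burst that flow $1$ sends at time $s$.

(b) In round $2i$, flow $1$ sends a burst, and flow $2$ sends a burst behind it.

(c) In round $2H+1$, all through flows send bursts, flow $1$ first and flow $f$ last. Here $e$ and $q_1$ are the first and last packets of the burst of flow $1$. The packet of interest, also called $p$, ends the burst of $f$.

(d) Cross traffic is sent only in odd rounds. We say that element $k$ is \emph{anchored} at a packet $m$ that precedes $p$ if its cross flows act as follows. They send their bursts at time $A^k_m$, just ahead of $m$. They then send $r^\times_k(A^k_p-A^k_m)$ further bits during $(A^k_m,A^k_p]$, in small packets as tokens become available, all ahead of $p$. In round $2i-1$, the elements $1,\dots,i$ are all anchored at
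\[
m=\begin{cases}
e&\text{if }R'W_{i-1}<\mu-L,\\
q_2&\text{if }R'W_{i-1}\geq\mu-L\text{ and }\mu=b_2,\\
q_1&\text{if }R'W_{i-1}\geq\mu-L\text{ and }\mu<b_2.
\end{cases}
\]
In round $2H+1$, element $k$ is anchored at $e$ if $R'W_{k-1}<b_1-L$, and at $q_1$ otherwise. There is no other cross traffic.

\textbf{Step 2.} As in the proof of Theorem~\ref{thm:lower}, the trace is defined hop by hop, and Eq.~\eqref{eq:P} ensures that all buckets refill between rounds. Hence all inputs conform.

Put $t^k_n=A^{k+1}_n-C_k$, and let $l[m,p)$ count through traffic only. Every anchor has length $L$, and $\rho_k=r^\times_k/R_k$ because the residual rates are equal. Thus, if the lazy element $k$ is anchored at $m$, then
\begin{align}
t^k_m&\geq t^{k-1}_m,\label{eq:anchor}\\
t^k_p&\geq\rho_kt^{k-1}_p+(1-\rho_k)\Big(t^{k-1}_m+\frac{l[m,p)}{R'}\Big)-\frac{L-l_p}{c_k}.\label{eq:target}
\end{align}

We claim that $t^i_p\geq s+W_i$ in round $2i-1$. In this round,
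\[
t^{i-1}_{q_1}\geq s-\tau+W_{i-1},\qquad t^{i-1}_p\geq t^{i-1}_{q_2}\geq s+W_{i-1}.
\]
This is clear for $i=1$. For $i>1$, it follows from the claim for $i-1$ and Lemma~\ref{lem:memory}, since round $2i-2$ passes the lag from flow $1$ to flow $2$. If $m=e$, Eq.~\eqref{eq:anchor} also gives $t^{i-1}_e\geq s$. Therefore
\[
R'(t^{i-1}_m-s)+l[m,p)\geq\begin{cases}
b-b_1&\text{if }m=e,\\
R'W_{i-1}+L+b-b_1-b_2&\text{if }m=q_2,\\
R'(W_{i-1}-\tau)+L+(r-r_1)\tau+b-b_1&\text{if }m=q_1.
\end{cases}
\]
In the third case $\mu=(R'-r+r_1)\tau$. In all three cases, the choice of $m$ thus makes the right-hand side equal to $\max\{b-b_1,R'W_{i-1}+K\}$. Since $l_p=L$, Eqs.~\eqref{eq:target} and~\eqref{eq:W} prove the claim.

Now consider round $2H+1$. By the claim and Lemma~\ref{lem:memory}, $t^k_p\geq t^k_{q_1}\geq s+W_k$ for all $k$. Since $W_k$ increases, the elements anchored at $e$ form an initial segment of the path. For each such element $k$, Eq.~\eqref{eq:anchor} gives $t^{k-1}_e\geq s$. We have $l[e,p)=b-l$ and $l[q_1,p)=b-b_1-l+L$. The anchor $m$ of element $k$ therefore satisfies
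\[
R'(t^{k-1}_m-s)+l[m,p)\geq\max\{b-l,\ R'W_{k-1}+b-b_1-l+L\}.
\]
By Eqs.~\eqref{eq:target} and~\eqref{eq:Z} and induction on $k$, we obtain $t^k_p\geq s+Z_k$. The delay of $p$ is thus at least $C_H+Z_H$, and Theorem~\ref{thm:shared} gives equality.
\end{proof}

With unequal residual rates, we still obtain the worst case up to a term that does not grow with the number of hops, provided that $\mu=b_2$.

\begin{corollary}\label{cor:slope}
On a shared path with $\mu=b_2$, the worst-case end-to-end delay of any through flow, for any packet length, is
\[
\sum_{i=1}^H\Big(T_i+\frac{B_i-b_1-b_2+L}{R_i}+\frac{L}{c_i}\Big)+\varepsilon,\qquad\text{with }0\leq\varepsilon\leq\frac{2b_2}{R'}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} with $\{g,h\}=\{1,2\}$ gives $\varepsilon\geq0$. The sum equals $C_H+\sum_iK/R_i$. Put $y_i=W_i-\sum_{k\leq i}K/R_k\leq W_i$ and $z_i=Z_i-W_i$. Eqs.~\eqref{eq:W} and~\eqref{eq:Z} give
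\[
y_i=y_{i-1}+\frac{[\mu-L-R'W_{i-1}]^+}{R_i}\leq\max\Big\{y_{i-1},\ \rho_iy_{i-1}+\frac{\mu}{R_i}\Big\},\qquad z_i\leq\rho_iz_{i-1}+\frac{\mu}{R_i}.
\]
By induction, $y_i$ and $z_i$ are at most $\mu/R'$. By Theorem~\ref{thm:shared}, $\varepsilon\leq y_H+z_H$.
\end{proof}

\begin{corollary}\label{cor:price}
Consider a shared path without cross traffic, with $R_i=R$ for all $i$. Let the $N\geq2$ flows have the same burst $\sigma$, a multiple of $L$. The worst-case end-to-end delay of a packet of length $l$ is
\begin{equation}\label{eq:price}
\sum_{i=1}^HT_i+\sum_{i=1}^{H-1}\frac{L}{c_i}+\frac{l}{c_H}+\frac{N\sigma-l}{R}+(H-1)\,\frac{(N-2)\sigma+L}{R}.
\end{equation}
If the regulators are removed, it is the same expression without the last term.
\end{corollary}
\begin{proof}
Here $\rho_i=0$, $\mu=\sigma$ and $K=(N-2)\sigma+L$. For $i\geq1$, Eq.~\eqref{eq:W} gives $RW_i=(N-1)\sigma+(i-1)K$. The second argument of the outer maximum in Eq.~\eqref{eq:Z} is then $W_i+(\sigma-l)/R-(L-l)/c_i\geq W_i$. Hence $C_H+Z_H$ equals Eq.~\eqref{eq:price}, and Theorem~\ref{thm:exact} applies.

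Without regulators, iterate Eq.~\eqref{eq:element}, bounding $l_n$ by $L$ at the first $H-1$ elements. Then $\Gamma_R\Gamma_R=\Gamma_R$ and Lemma~\ref{lem:traffic}(a) give the upper bound. It is attained with lazy elements when all flows send a burst at once, the first packet has length $L$ and the last has length $l$.
\end{proof}

\begin{remark}
If the flows of Corollary~\ref{cor:price} also have equal rates, we can take $P$ to be a multiple of $L/r_1$ and pad with packets of length $L$. The traces then use only the lengths $L$, $l$ and $L-l$, so they respect the minimum packet length of the second case study.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We studied FIFO rate-latency elements with a known transmission rate, followed by token-bucket interleaved regulators. The length-dependent bound survives reshaping for packets no longer than the smallest burst in the regulator. Apart from a one-time term, one burst per hop can be left out on any path. When two flows follow the whole path, no more than their two bursts can be left out. For shared paths, we obtained the exact worst case under the assumptions of Theorem~\ref{thm:exact}. We have not determined it in general for unequal residual rates, for a unique least bursty flow, or for cross traffic that shares the regulators.

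\begin{thebibliography}{11}
\bibitem{book} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}, LNCS vol. 2050. Springer, 2001.
\bibitem{source} E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, ``Improved delay bound for a service curve element with known transmission rate,'' arXiv:1905.04956, 2019.
\bibitem{msl2} E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, ``Improved network calculus delay bounds in time-sensitive networks,'' arXiv:2204.10906, 2022.
\bibitem{specht} J. Specht and S. Samii, ``Urgency-based scheduler for time-sensitive switched Ethernet networks,'' in \emph{Proc. ECRTS}, 2016, pp. 75--85.
\bibitem{regulators} J.-Y. Le Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' \emph{IEEE/ACM Trans. Netw.}, vol. 26, no. 6, pp. 2721--2733, 2018.
\bibitem{thomas} L. Thomas and J.-Y. Le Boudec, ``Network-calculus service curves of the interleaved regulator,'' arXiv:2305.18036, 2023.
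\bibitem{itc} E. Mohammadpour, E. Stai, M. Mohiuddin, and J.-Y. Le Boudec, ``Latency and backlog bounds in time-sensitive networking with credit based shapers and asynchronous traffic shaping,'' in \emph{Proc. ITC 30}, 2018; arXiv:1804.10608.
\bibitem{tutorial} A. Grigorjew, S. Geissler, J. Schmitt, and T. Hossfeld, ``Decentralized latency models and information flow for TSN shapers -- a tutorial,'' arXiv:2610.11999, 2026.
\bibitem{jiang} Y. Jiang, ``Some properties of length rate quotient shapers,'' arXiv:2107.05021, 2021.
\bibitem{bs} A. Bouillard and G. Stea, ``Exact worst-case delay for FIFO-multiplexing tandems,'' in \emph{Proc. VALUETOOLS}, 2012, pp. 158--167.
\bibitem{zhang} L. Zhang, ``Virtual clock: A new traffic control algorithm for packet switching networks,'' in \emph{Proc. ACM SIGCOMM}, 1990.
\end{thebibliography}

\end{document}
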